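# The Query Complexity of Black Box Generators for Convex Classes of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

Consider a class of distributions on the integers that is closed under mixtures, and a black box that returns expectations under an unknown member $p$. We determine, up to absolute constants, the expected number of calls needed to generate one exact variate. It is $\inf_\nu\sup_p\sum_k p_k\log(1+\log(1+p_k/\nu_k))$, where $\nu$ ranges over all distributions. We also show that if any generator for such a class makes few calls, then one vector of bounded mass dominates the whole class up to a small remainder. For a box that returns only the probabilities $p_k$, this characterizes when the number of calls can be kept uniformly bounded in probability.

*AMS Subject Classifications:* 65C10, 65C05, 68Q17.

**Die Abfragekomplexität von Black-Box-Generatoren für konvexe Klassen diskreter Verteilungen.** Für jede konvexe Klasse bestimmen wir bis auf absolute Konstanten, wie viele Erwartungswerte im Mittel abgefragt werden müssen, um eine Zufallszahl exakt zu erzeugen. Sind nur Einzelwahrscheinlichkeiten verfügbar, so charakterisieren wir, wann die Zahl der Abfragen gleichmäßig stochastisch beschränkt werden kann.

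## 1. Introduction

A class $\mathcal P$ of distributions $p=(p_k)$ on the integers is called convex if it contains all finite mixtures of its members. A *black box generator* for $\mathcal P$ is a randomized algorithm that knows $\mathcal P$ but learns about $p$ only through calls. A call names a function $f$, integrable for all members of the class, and returns the exact value of $\sum_k f(k)p_k$. This covers probabilities, distribution functions, moments, generating functions and characteristic functions. Calls may depend measurably on earlier answers, and all other computation is free.

The generator is *exact* if for every $p\in\mathcal P$ it halts almost surely and returns a variate with law $p$. Let $N$ be the number of calls, and put

$$Q(\mathcal P)=\inf_{\text{exact generators}}\ \sup_{p\in\mathcal P}E_pN .$$

We compare $Q$ with a quantity that does not refer to algorithms. Let $\ell(t)=\log(1+\log(1+t))$ and

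$$\Lambda(\mathcal P)=\inf_\nu\ \sup_{p\in\mathcal P}\ \sum_k p_k\,\ell(p_k/\nu_k),$$

where $\nu$ ranges over all distributions. Our main result is that for every nonempty convex class,

$$C^{-1}(1+\Lambda(\mathcal P))\le 1+Q(\mathcal P)\le C\,(1+\Lambda(\mathcal P)).\tag{1}$$

Here and below, $C$ is an absolute constant that may change from line to line. Thus a convex class can be handled with a uniformly bounded expected number of calls if and only if $\Lambda$ is finite. Side information, such as a mode, is treated by applying (1) to each class that it singles out. Some examples follow.

| Class | Order of $1+Q$ |
|---|---|
| Mixtures of log-concave laws with given mode $m$ and given $p_m$ | $1$ |
| Nonincreasing laws on $\{1,\dots,n\}$ | $\log\log\log n$ |
| All laws on $\{1,\dots,n\}$ | $\log\log n$ |
| Unimodal laws with mode $0$ and $p_0=1/2$ | $\infty$ |
| Laws on $\{1,2,\dots\}$ with $E\varphi(X)\le b$, for nondecreasing $\varphi$ with $1\le\varphi(1)<b$ | finite if and only if $\liminf\varphi(k)/\log\log k>0$ |

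The first line is due to Devroye (1987), who dominated these laws by a function of integral $4+p_m$ and applied the rejection method. For other universal generators, see Devroye (1986, 2026), Hörmann (1994), Leydold (2001), and Hörmann, Leydold and Derflinger (2004). These works supply sufficient conditions, one class at a time. Lower bounds have also been obtained for particular classes: Chewi et al. (2022a) treat rejection algorithms under shape constraints, and Chewi et al. (2022b) treat arbitrary algorithms for strongly log-concave densities on the line. Knuth and Yao (1976) showed that entropy governs the number of random bits a generator needs. Formula (1) plays that role for calls.

Section 2 proves the lower bound in (1), together with a converse to the rejection method: a generator with few calls, even an approximate one, forces a near-dominating vector to exist. Section 3 gives a generator attaining the upper bound. Section 4 treats boxes that return only the $p_k$.

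Three restrictions should be noted.

- Convexity cannot simply be dropped. The log-concave laws with a given mode have finite $Q$ and infinite $\Lambda$. The lower bound does hold for every class, up to an additive term of order $\ell(1/\delta)$, if the generator must tolerate a contamination of size $\delta$.
- We count calls only, and our generators are not meant to be practical.
- The upper bound in (1) calls for linear combinations of probabilities. When only single probabilities are available, we characterize boundedness of $N$ in probability. For boundedness in the mean, we then have only the necessary condition $\Lambda<\infty$, though the lower bound behind it is attained.

The closest methods come from sparse recovery. Indyk, Price and Woodruff (2011) locate a dominant coordinate of a vector in $\mathbb R^n$ with $O(\log\log n)$ adaptive linear measurements, and we use their search step. Price and Woodruff (2013) proved a matching lower bound by showing that each measurement multiplies the information by at most a constant. Our Lemma 2 follows that plan. Their masking noise is white Gaussian noise, however, which is signed and has large total mass, so it cannot occur in a mixture. We use noise of small mass at hidden positions, as in the nonadaptive lower bound of Kunsch, Novak and Wnuk (2024). The main new step is Lemma 1, which shows that adaptive calls cannot evade such noise.

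## 2. Properties of Black Box Generators

For $0<\delta\le1$, let $\mathcal P_\delta=(1-\delta)\mathcal P+\delta\,\mathrm{conv}\,\mathcal P$. If $\mathcal P$ is convex, then $\mathcal P_\delta=\mathcal P$.

**Theorem 1:**

*(a) Let $\mathcal P$ be any nonempty class. If a generator is exact for $\mathcal P_\delta$ and has $E_pN\le q$ for all $p\in\mathcal P_\delta$, then*
$$\Lambda(\mathcal P)\le 23q+8\,\ell(1/\delta)+C.$$

*(b) Let $\mathcal P$ be convex and $0<\varepsilon<1$. Suppose that for every $p\in\mathcal P$, a generator makes at most $q$ calls and has an output law within $\varepsilon$ of $p$ in total variation. Then there is a vector $g\ge0$ with*
$$\sum_k g_k\le (C/\varepsilon)^{16^{q+1}},\qquad \sum_k(p_k-g_k)_+\le 9\varepsilon\quad\text{for all }p\in\mathcal P.$$

The proof rests on a guessing game. Fix a probability vector $(\pi_1,\dots,\pi_n)$ with positive entries. Let $J,J',J_1,J_2,\dots$ have law $\pi$ and let $Z_1,Z_2,\dots$ be standard normal, all independent. With $e_j$ the unit vectors of $\mathbb R^n$, define

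$$\sigma_i=\frac{\delta}{16i^2},\qquad c_i=3i^{1/8},\qquad a_i=\sigma_i(c_i+Z_i),\qquad w=e_J+\sum_{i\ge1}a_ie_{J_i}.$$

Let $H$ be the event that $|Z_i|\le c_i$ for all $i$. It is independent of $J$. Since $P\{|Z_i|>c_i\}\le EZ_i^{16}/c_i^{16}<1/(20i^2)$, we have $P(H)\ge1/2$. On $H$, all $a_i$ are nonnegative and $\sum a_i\le 2\sum\sigma_ic_i\le\delta$.

A player with an independent random seed picks linearly independent vectors $f_1,\dots,f_n\in\mathbb R^n$, one at a time. After picking $f_t$, the player is told $y_t=\langle f_t,w\rangle$. We will bound what these answers reveal about $J$.

Given $J,J_1,J_2,\dots$, the vector $w$ is normal with mean $e_J+\mu$ and covariance $D$, where

$$\mu=\sum_i\sigma_ic_ie_{J_i},\qquad D=\sum_i\sigma_i^2e_{J_i}e_{J_i}^T.$$

Almost surely every index occurs infinitely often among the $J_i$. So $D$ is positive definite, and it remains so when one term is deleted.

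Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of $f_1,f_2,\dots$ for the inner product $f^TDf'$. We use the following standard fact about a normal vector $w$ with mean $\theta$ and covariance $D$.

**(G)** Given $D$ and the seed, the numbers $\langle v_1,w\rangle,\dots,\langle v_t,w\rangle$ carry the same information as $y_1,\dots,y_t$. Given the first $t-1$ of them, the last is normal with mean $\langle v_t,\theta\rangle$ and variance one.

Indeed, $D^{-1/2}(w-\theta)$ is standard normal, and its component orthogonal to the directions already examined stays standard normal.

Define the *leverage* of $j$ by

$$L_t(j)=\sum_{r\le t}v_r(j)^2=\max\left\{\frac{f(j)^2}{f^TDf}:\ 0\ne f\in\mathrm{span}(f_1,\dots,f_t)\right\}.$$

It is the best signal-to-noise ratio that the first $t$ questions achieve at $j$. Orthonormality gives

$$\sum_i\sigma_i^2L_t(J_i)=\sum_{r\le t}v_r^TDv_r=t.\tag{2}$$

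**Lemma 1:**

*For all $s\ge1$ and $1\le t\le n$, we have $P\{L_t(J')>s/\delta^2\}\le Ct\,s^{-1/13}$.*

**Proof of Lemma 1:**

By (2), the noise positions have small leverage. We show that the player would hardly notice if one of them were replaced by $J'$.

Let $\kappa=\lceil s^{4/13}\rceil$. By (2), there is an $i$ with $\kappa<i\le2\kappa$ such that $\lambda=\sigma_i^2L_t(J_i)$ has mean at most $t/\kappa$. Put $\gamma=\sigma_i\sqrt s/\delta$. Then $\gamma\le1$, and $\gamma$ is within constant factors of $s^{-3/26}$.

Let $D^*$ be $D$ without its $i$-th term, and define $v_r^*$ and $L_r^*$ using $D^*$. On the span of $f_1,\dots,f_t$ we have

$$(1-\lambda)f^TDf\le f^TD^*f\le f^TDf.$$

Hence $L_t\le L_t^*$. Moreover, if $\lambda\le\gamma^2/2$, then $L_t^*(J_i)\le2\lambda/\sigma_i^2\le s/\delta^2$. By Markov's inequality,

$$\beta:=P\{L_t^*(J_i)>s/\delta^2\}\le\frac{2t}{\kappa\gamma^2}.$$

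Let $\tau$ be the first $r$ at which $L_r^*(J_i)$ or $L_r^*(J')$ exceeds $s/\delta^2$. Let $A$ be the event that $\tau\le t$ and $L^*_\tau(J')>s/\delta^2$. Then

$$P\{L_t(J')>s/\delta^2\}\le P\{\tau\le t\}\le\beta+P(A).$$

Now let the same player face $w'=w-a_ie_{J_i}+a_ie_{J'}$, and let $A'$ be the event $A$ in that game. Interchanging $J_i$ and $J'$ turns $w$ into $w'$ and leaves $D^*$ unchanged. Therefore $P(A')\le\beta$.

To compare $A$ with $A'$, condition on the seed, on all the indices and on $Z_i$. The vectors $w$ and $w'$ are then normal with the same covariance $D^*$. Since $f_r$ is picked before $y_r$ is seen, $A$ and $A'$ are the same function of the answers received before time $\tau$. By (G) and the chain rule, the Kullback–Leibler divergence between the two laws of these answers is

$$\frac{a_i^2}{2}\,E\sum_{r<\tau}\big(v_r^*(J_i)-v_r^*(J')\big)^2\le 2a_i^2s/\delta^2 .$$

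Pinsker's inequality bounds the conditional total variation distance by $|a_i|\sqrt s/\delta$. Averaging gives $P(A)\le\beta+(c_i+1)\gamma$. Since $c_i\le Cs^{1/26}$, we obtain

$$P\{L_t(J')>s/\delta^2\}\le\frac{4t}{\kappa\gamma^2}+(c_i+1)\gamma\le Ct\,s^{-1/13}.\qquad\square$$

Let $\mathcal G_t$ be the $\sigma$-algebra generated by the seed, by $J_1,J_2,\dots$ and by $y_1,\dots,y_t$. Put

$$\rho_t(j)=P\{J=j\mid\mathcal G_t\}/\pi_j,\qquad \rho_t=\rho_t(J).$$

**Lemma 2:**

*For $x\ge2/\delta$, we have $P\{\rho_t>x^{16^t}\text{ for some }t\}\le C_0/x$, where $C_0$ is an absolute constant.*

**Proof of Lemma 2:**

Let $\xi_t=\langle v_t,w-\mu\rangle$, and let $\psi_t$ be its density given $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$ and $J$, the variable $\xi_t$ is normal with mean $v_t(J)$ and variance one. The normal density is less than one, so Bayes' rule gives

$$\rho_t\le\rho_{t-1}/\psi_t(\xi_t).$$

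Fix $R\ge1/\delta$. The function $L_t$ is $\mathcal G_{t-1}$-measurable, and $J'$ is independent of $\mathcal G_{t-1}$. By Lemma 1,

$$P\{\rho_{t-1}\le R,\ L_t(J)>R^{28}\}\le R\,P\{L_t(J')>R^{26}/\delta^2\}\le Ct/R.$$

We also have

$$P\{|\xi_t-v_t(J)|>R\}\le1/R,\qquad P\{|\xi_t|\le2R^{14},\ \psi_t(\xi_t)<R^{-15}\}\le4/R.$$

Suppose that $\rho_{t-1}\le R$ and none of these three events occurs. Then $|v_t(J)|\le R^{14}$, so $|\xi_t|\le 2R^{14}$, and so $\rho_t\le R^{16}$. Thus

$$P\{\rho_{t-1}\le R,\ \rho_t>R^{16}\}\le Ct/R.$$

Take $R=x^{16^{t-1}}$, sum over $t$, and recall that $\rho_0=1$. $\square$

**Proof of Theorem 1:**

*Step 1: the generator as a player.* Fix $p^1,\dots,p^n\in\mathcal P$ and $\pi$. For part (b), take $\delta=1$. Run the generator on

$$p^w=\sum_jw_jp^j\Big/\sum_jw_j .$$

On $H$, we have $p^w\in\mathcal P_\delta$ and $p^w\ge p^J/2$.

A player can supply the generator's answers. The player first asks $f_1=(1,\dots,1)$. A call $f$ is then answered by asking the vector with entries $\sum_kf(k)p_k^j$ and dividing by $y_1$. Vectors in the span of earlier ones are skipped, as their answers are known. When no new direction will be called, the player completes the basis by a fixed rule. The behavior of the generator on illegal answers may be arbitrary.

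Let $Y$ be the output, and let $T\le N+1$ be the number of questions asked when the generator halts. Put $\nu_k=P\{\text{it halts and }Y=k\}$. The event $\{T=t,\ Y=k\}$ lies in $\mathcal G_t$. Conditioning on $\mathcal G_t$ and summing over $t$ gives, for $R>0$,

$$P\{J=j,\ Y=k,\ \rho_T\le R\}\le R\,\pi_j\nu_k.\tag{3}$$

*Step 2: a tail inequality.* Let $r=p_k^j/\nu_k$, regarded as a random variable when $(j,k)$ has probabilities $\pi_jp_k^j$. Let $B=\{(j,k):p_k^j>8R\nu_k\}$. With $\varepsilon=0$ in the exact case, the accuracy of the generator on $H$ gives

$$P\{H,\ (J,Y)\in B\}\ge\tfrac14P\{r>8R\}-\varepsilon .$$

By (3), the left side is at most $P\{H,\ \rho_T>R\}+\frac18P\{r>8R\}$. Therefore

$$P\{r>8R\}\le8\,P\{H,\ \rho_T>R\}+8\varepsilon.\tag{4}$$

*Step 3: bounds on average over $\pi$.* For (a), let $X=\max(2/\delta,\max_t\rho_t^{16^{-t}})$. Lemma 2 gives $E\log X\le\log(2/\delta)+C$. Also,

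$$\ell(8\rho_T)\le\ell\big(8X^{16^{N+1}}\big)\le(N+1)\log16+\log(4+\log X).$$

Integrate (4) against $d\ell(8R)$, and use $E(N1_H)\le q$ and Jensen's inequality. This yields

$$\sum_j\pi_j\sum_kp_k^j\,\ell(p_k^j/\nu_k)\le 8E\big(\ell(8\rho_T)1_H\big)\le23q+8\ell(1/\delta)+C.\tag{5}$$

For (b), take $x=\max(2,8C_0/\varepsilon)$ and $R=x^{16^{q+1}}$. Lemma 2 and (4) yield

$$\sum_j\pi_j\sum_k(p_k^j-8R\nu_k)_+\le P\{r>8R\}\le9\varepsilon.\tag{6}$$

*Step 4: one $\nu$ for the whole class.* This is a minimax argument. The set $\mathcal N$ of nonnegative vectors of mass at most one is convex and compact under pointwise convergence. Both (5) and (6) have the form $\sum_j\pi_j\Phi_{p^j}(\nu)\le b$, where $b$ depends neither on $\pi$ nor on the $p^j$.

Each $\Phi_p:\mathcal N\to[0,\infty]$ is lower semicontinuous by Fatou's lemma, and it is convex. For (5), convexity holds because, with $u=1+\log(1+1/z)\ge1$,

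$$\frac{d^2}{dz^2}\,\ell(1/z)=\frac{(2z+1)u-1}{z^2(z+1)^2u^2}>0.$$

Let $\mathcal K$ be the set of $z\in\mathbb R^n$ for which some $\nu\in\mathcal N$ has $\Phi_{p^j}(\nu)\le z_j$ for all $j$. It is a nonempty closed convex subset of $[0,\infty)^n$, stable under increasing coordinates.

If $(b,\dots,b)\notin\mathcal K$, strict separation gives a probability vector $\pi$ with $\inf_{z\in\mathcal K}\langle\pi,z\rangle>b$. After mixing in a little of the uniform vector, we may take $\pi$ positive. This contradicts Step 3.

So the closed sets $\{\Phi_p\le b\}$, $p\in\mathcal P$, have the finite intersection property, and they share a point $\nu$. For (a), increase $\nu$ to have mass one. For (b), take $g=8R\nu$. $\square$

Part (a) with $\delta=1$ is the lower bound in (1).

## 3. A Rejection Algorithm

**Theorem 2:**

*For each distribution $\nu$, there is a generator that is exact for every $p$ whose support lies in that of $\nu$, and for which*
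$$E_pN\le C\Big(1+\sum_kp_k\,\ell(p_k/\nu_k)\Big).$$
*Each call asks for a finite integer combination of the $p_k$.*

This is the upper bound in (1). We need the following Bernoulli factory of Huber (2016).

**(B)** Let $c>1$ and $0<\epsilon<1$. From a coin of unknown bias $\theta$ with $c\theta\le1-\epsilon$, one can produce a coin of bias $c\theta$ with at most $9.5\,c/\epsilon$ flips on average.

Assume first that $p$ lives on a known finite set $\Omega$, on which $\nu_k>0$ and $\sum\nu_k\le1$. Write $r_k=p_k/\nu_k$ and $L=\sum p_k\ell(r_k)$.

Let $\eta=10^{-5}$, and let $U_k$, $k\in\Omega$, be independent uniform $[0,1]$ variates. Call $k$ *marked* if $U_k\le\eta p_k$, and set

$$x_k=\eta p_k\lceil1/U_k\rceil .$$

A marked point has $x_k\ge1$, and one call yields any integer combination of the $x_k$. Rescaling by reciprocals of uniform variates is the precision sampling of Andoni, Krauthgamer and Onak (2011). Since $x_k\le2\eta p_k/U_k$, integration gives, for $u>0$,

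$$E\min(1,x_k^2)\le4\eta p_k,\qquad E\big(x_k^21_{\{U_k>u\}}\big)\le4\eta^2p_k^2/u.\tag{7}$$

Put $M_0=1$, $B_t=\lceil2M_{t-1}^{1/4}\rceil$ and $M_t=B_tM_{t-1}$. For $t\ge1$, we have $M_t\ge2M_{t-1}$ and $\log_2M_t\ge(5/4)^{t-1}$. The following procedure, FIND, looks for a marked point.

```
A ← Ω
FOR t = 1, 2, ... DO
    Generate independent random signs s_k and
      uniform labels h_k in {1,...,B_t}, for all k in Ω.
    a ← sum of s_k x_k over A        (one call)
    b ← sum of s_k h_k x_k over A    (one call)
    IF |a| < 1/2 THEN RETURN failure.
    A ← {k in A : h_k = round(b/a)}
    IF A is empty THEN RETURN failure.
    K ← the point of A with the smallest U_k/ν_k
    IF K is marked THEN RETURN K.    (one call)
    Remove K from A.
```

**Lemma 3:**

*FIND makes at most $C(1+L)$ calls on average. If $p_k>0$, then conditionally on $k$ being marked, FIND makes at most $C(1+L+\ell(r_k))$ calls on average and returns $k$ with a probability $\alpha_k\ge3/4$.*

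**Proof of Lemma 3:**

Fix the $U_i$, with $k$ marked. Let $W=\sum_{i\ne k}x_i^2$. Let $W_t$ be the same sum over those $i\ne k$ whose first $t$ labels agree with those of $k$, so that $EW_t=W/M_t$.

Suppose $k\in A$ at the start of pass $t$. All points of $A$ then share their first $t-1$ labels with $k$. By Chebyshev's inequality, given the past,

$$P\{|a-s_kx_k|>1/2\}\le4W_{t-1},\qquad P\{|b-h_ka|\ge1/4\}\le16B_t^2W_{t-1}.$$

Outside these two events, $|a|\ge1/2$ and $\mathrm{round}(b/a)=h_k$. As $B_t\le3M_{t-1}^{1/4}$, the probability that one of them ever occurs is at most

$$\sum_{t\ge1}20B_t^2W/M_{t-1}\le180\,W\sum_{t\ge0}2^{-t/2}\le720\,W.$$

If $W<1$, no other point is marked. Each pass removes a point, so FIND returns $k$ except with probability at most $\min(1,720W)$. By (7), the mean of this bound is at most $2880\eta<1/4$.

For the cost, fix $t\ge1$, and let $u=M_t^{1/4}$ and $F=\{i:U_i\le u\nu_i\}$. The expected number of pairs in $F$ is at most $u^2/2$. Conditionally on $k$ being marked, it is at most $u^2/2+u$. In either case, two points of $F$ share their first $t$ labels with probability at most $2u^2/M_t=2M_t^{-1/2}$.

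Otherwise, the filtered set $A$ in pass $t$ contains at most one point of $F$, and that point is the one tested and removed. Thus $A\cap F$ is empty in pass $t+1$. By Chebyshev's inequality and (7), the probability that this happens and yet $|a|\ge1/2$ in pass $t+1$ is at most

$$4E\sum_{i\notin F}\min(1,x_i^2)\le\sum_ip_i\min(1,r_i/u).$$

Hence pass $t+2$ is started with probability at most

$$2M_t^{-1/2}+\sum_ip_i\min\big(1,r_iM_t^{-1/4}\big).$$

In the conditional case the same bound holds once $u\ge r_k$, because then $k\in F$. Finally, the growth of $M_t$ gives $\sum_t\min(1,rM_t^{-1/4})\le C(1+\ell(r))$ for all $r\ge0$. Summing over $t$ proves both cost bounds. $\square$

FIND returns $k$ with probability $\eta p_k\alpha_k$. The unknown factor $\alpha_k$ is removed by rejection.

Once $p_k$ is known, we can flip a coin of bias $1-\alpha_k\le1/4$. To do so, rerun FIND with $U_k$ uniform on $[0,\eta p_k]$ and fresh values of the other $U_i$, and see whether it fails to return $k$. By (B), at most 38 reruns on average give a coin of bias $2(1-\alpha_k)$. The generator is:

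```
REPEAT
    Generate iid uniform [0,1] variates U_k, k in Ω.
    K ← FIND
    IF K = failure
      THEN Accept ← false
      ELSE Generate G with P{G = j} = 2^(-j-1), j ≥ 0.
           Flip G independent coins of bias 2(1 - α_K).
           Accept ← (all of them show heads)
UNTIL Accept.
RETURN K.
```

**Proof of Theorem 2:**

Given $K=k$, the acceptance probability is

$$\sum_{j\ge0}2^{-j-1}\big(2(1-\alpha_k)\big)^j=\frac1{2\alpha_k}.$$

So one iteration returns $k$ with probability $\eta p_k/2$. The output has law $p$, and the expected number of iterations is $2/\eta$. By Lemma 3 and Wald's identity, an iteration makes on average at most

$$C(1+L)+\sum_k\eta p_k\cdot38\,C(1+L+\ell(r_k))$$

calls, which is at most a constant times $1+L$. This settles the finite case.

In general, split the support of $\nu$ into finite blocks $\Omega_1,\Omega_2,\dots$, possibly empty. Choose them so that for $b\ge2$ the blocks numbered $b$ and higher have total $\nu$-mass at most $2^{-b}/R_b$, where $R_b=\exp(e^b)$. Select a block $I$ with probabilities $p(\Omega_b)$ by sequential inversion. This takes $I$ calls.

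For $b\ge2$ we have $P\{I\ge b\}\le2^{-b}+\sum_{k:\,r_k>R_b}p_k$. As $r_k>R_b$ implies $\ell(r_k)>b$, it follows that $EI\le2+L$.

Now apply the finite generator to $p$ conditioned on $\Omega_I$, keeping the same $\nu_k$. Since $\ell(st)\le\ell(s)+\ell(t)$, its expected cost is at most $C(1+L+E\ell(1/p(\Omega_I)))$. The last expectation is at most $\log2$ plus the entropy of $I$. That entropy is at most $(\log 2)EI$, by comparison with the probabilities $2^{-b}$. $\square$

We can now verify the table. If every member of $\mathcal P$ is dominated by a vector of mass $S$, then $\Lambda\le\ell(S)$. In the other direction, suppose $n$ members give mass at least $\gamma$ to $n$ disjoint sets, one set each. Any $\nu$ gives one of these sets mass at most $1/n$, and the part of that set where $p_k/\nu_k\le\gamma n/2$ has $p$-mass at most $\gamma/2$. Hence

$$\Lambda\ge(\gamma/2)\,\ell(\gamma n/2).\tag{8}$$

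The first line of the table follows from Devroye's bound. The second follows from $p_k\le1/k$ and from (8) applied to the uniform laws on $\{1,\dots,2^j\}$. The third follows from $p_k\le1$ and from (8) applied to point masses. For the fourth, mix the same uniform laws equally with a point mass at $0$.

For the last line, sufficiency follows on taking $\nu_k=1/(k(k+1))$. For necessity, let $\gamma=\min(1,(b-\varphi(1))/\varphi(n))$. Apply (8) to the laws with mass $\gamma$ at one point of $\{2,\dots,n\}$ and the remaining mass at $1$.

## 4. Generators That Use Only the Probabilities

Define the approximate rejection constant of a class by

$$S_\varepsilon(\mathcal P)=\inf\Big\{\sum_kg_k:\ g\ge0,\ \sum_k(p_k-g_k)_+\le\varepsilon\text{ for all }p\in\mathcal P\Big\}.$$

In the next theorem, the index $h$ stands for side information given to the generator.

**Theorem 3:**

*For any family $(\mathcal P^h)$ of nonempty convex classes, the following are equivalent.*

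*(i) For each $\varepsilon>0$ there is a $q$ such that every $\mathcal P^h$ has a generator with total variation error at most $\varepsilon$ that makes at most $q$ calls, of any kind.*

*(ii) For each $\varepsilon>0$, we have $\sup_hS_\varepsilon(\mathcal P^h)<\infty$.*

*(iii) There are exact generators for the classes $\mathcal P^h$ that call only for single probabilities $p_k$ and satisfy*
$$\lim_{q\to\infty}\ \sup_h\ \sup_{p\in\mathcal P^h}P_p\{N>q\}=0.$$

**Proof of Theorem 3:**

Stopping after $q$ calls shows that (iii) implies (i). Theorem 1(b) shows that (i) implies (ii). The remaining implication combines rejection with a Bernoulli factory, in the spirit of Flegal and Herbei (2012).

Assume (ii). For each $h$ and $i\ge1$, choose a vector $g^i$ that is admissible for $\varepsilon=2^{-i}$ and whose mass $|g^i|$ is bounded uniformly in $h$. Let $\nu=\sum_i2^{-i}g^i/|g^i|$. For $j\ge0$, put

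$$p_k^{(j)}=(1-2^{-j})\min(p_k,2^j\nu_k),\qquad\theta_j=\sum_kp_k^{(j)}.$$

Then $p^{(j)}$ increases from $0$ to $p$, we have $\theta_j\le1-2^{-j}$, and $\theta_j\to1$ uniformly in $h$ and $p$.

One call gives a coin of bias $2^{-j}\theta_j$: draw $K$ from $\nu$ and declare heads with probability $p_K^{(j)}/(2^j\nu_K)$. By (B), a coin of bias $\theta_j$ then costs at most $9.5\cdot4^j$ calls on average. The generator is:

```
j ← 1
REPEAT forever
    Flip a fair coin.
    IF heads
      THEN Generate K from ν and U uniform on [0,1].
           IF U 2^j ν_K ≤ p_K^(j) - p_K^(j-1) THEN RETURN K.
      ELSE With probability 2^(-j) (1 - θ_j), set j ← j + 1.
```

Given that stage $j$ is reached, it returns $k$ with probability $(p_k^{(j)}-p_k^{(j-1)})/(1-\theta_{j-1})$. It passes to the next stage with probability $(1-\theta_j)/(1-\theta_{j-1})$. Thus stage $j+1$ is reached with probability $1-\theta_j$, and the output has law $p$.

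Each iteration ends stage $j$ with probability $2^{-j-1}(1-\theta_{j-1})\ge4^{-j}$. The stage therefore costs at most $C\,16^j$ calls on average. Hence $P_p\{N>q\}\le1-\theta_j+C\,16^j/q$ for every $j$, and (iii) follows. $\square$

In this sense rejection is universal for convex classes. Distribution functions, moments and transforms may reduce the number of calls, but they do not change which families admit a number that is uniformly bounded in probability.

The reduction can be doubly exponential. Finding an unknown point mass on $\{1,\dots,n\}$ from single probabilities takes at least $(n-1)/2$ calls on average, whereas Theorem 2 uses $O(\log\log n)$ general calls.

On the other hand, Theorem 1(a) cannot be improved beyond constants by allowing only single probabilities. To see this, take a convex class $\mathcal P$ and list the nonzero, finitely supported integer vectors as $f^1,f^2,\dots$. Replace each $p\in\mathcal P$ by the law that has mass $p_k/2$ at $k$ and masses

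$$2^{-i-2}\big(1\pm\langle f^i,p\rangle/\|f^i\|_\infty\big)$$

at two new points for each $i$. After relabeling, this is a convex class $\widetilde{\mathcal P}$ on the integers, and $\Lambda(\mathcal P)\le2\Lambda(\widetilde{\mathcal P})+\ell(2)$.

Every call of Theorem 2 can now be read from a single probability. A variate on the new points needs only a geometric index $i$ and one call. So $\widetilde{\mathcal P}$ has an exact generator that evaluates at most $C(1+\Lambda(\widetilde{\mathcal P}))$ probabilities on average.
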